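\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\A}{\mathcal A}
\newcommand{\bp}{\bm p}
\newcommand{\bq}{\bm q}
\newcommand{\br}{\bm r}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bet}{\bm\eta}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{\sf A Short Regret Analysis of Tree Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ABC-Tree algorithm of O'Hagan, Kim and Ro\v{c}kov\'a learns a proposal for Approximate Bayesian Computation (ABC) by treating $K$ boxes as bandit arms. When all acceptance rates are at least $\gamma$, their main theorem bounds its regret by $K^2\log^2T/(\gamma T)$ and gives a minimax lower bound of order $K^2/(\gamma T)$, for large $T$. We give short, elementary proofs of both bounds. The upper bound charges the loss of each round to the arm that is pulled. It needs no concentration inequality and no control of the number of pulls. It also yields an explicit bound of order $K\log T/(\gamma T)$, at every horizon, when the initialization phase is omitted. The lower bound uses the pigeonhole principle and the Cauchy--Schwarz inequality. We state the conditions on the utility that the original proof uses implicitly, show that they cannot be dropped, and verify them for both utilities covered by the original theorem.
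\end{abstract}

\section{Introduction}

An adaptive sampler decides where to simulate from its current estimates, and those estimates depend on where it has simulated. This feedback is the main obstacle to its analysis. The usual remedy is to prove first that every region is visited often enough, and then to convert visit counts into error bounds.

In this work, we show that the first step can be skipped for the ABC-Tree algorithm of \citet{ohagan}. On a fixed partition of the parameter space, this algorithm estimates the acceptance rate of each box and samples from the proposal that would be optimal if the estimates were exact. Its main guarantee \citep[Theorem 3.1]{ohagan} is a regret bound with a nearly matching minimax lower bound. The original proof of the upper bound passes through consistency of the estimates, a lemma on visit counts built from two Chernoff-type bounds and a union bound, and a calculation conditional on these counts. The last step is delicate, because adaptively collected sample means are generally biased \citep{shin}. We replace all three steps with one deterministic inequality and one binomial expectation. The original lower bound is a two-point argument that overstates a squared distance by a factor $K^2$ (Remark \ref{rmk:large}). We prove the stated bound by a different short argument.

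Several authors have studied the regret of learning a sampling distribution. \citet{lu} analyzed partition-based importance sampling with optimistic estimates. For softmax targets, \citet{pedramfar} showed that greedy sampling is nearly optimal after a logarithmic warm-up, and loses a further subpolynomial factor without one. \citet{ji} obtained nearly matching logarithmic bounds for KL-regularized bandits. The closest precedent for our upper bound is the work of \citet{zhao}, who bound the loss of an optimistic policy by a squared error averaged under that same policy. We use this principle as well. In the ABC setting, it turns out to hold for every value of the estimates, so that confidence sets are unnecessary.

Our other tools are classical. We use the reward-stack model of a bandit \citep{lattimore} and the chi-square risk of Laplace's add-one estimator (see, e.g., \citep{kamath}). The change of measure in the lower bound is the one behind the constrained risk inequalities of \citet{brown} and \citet{duchi}. The forms that we need are proved below, and no result of \citep{ohagan} is used.

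Section \ref{sec:abc} recalls the algorithm and presents the key inequality. Section \ref{sec:regret} states the theorem and discusses its hypotheses, and Section \ref{sec:concluding} concludes. The proof is completed in Section \ref{sec:proof}. The remaining appendices concern the hypotheses and the sharpness of the result, and are not needed for the proof.

\section{Bandit ABC}\label{sec:abc}

Consider $K\ge2$ boxes, each with prior mass $1/K$. A simulation from box $k$ is accepted with an unknown probability $\mu_k$, so the ABC posterior on the boxes is $\bp=\bmu/\|\bmu\|_1$. We fix $\gamma\in(0,1)$ and assume that $\bmu\in[\gamma,1]^K$.\footnote{If $K=1$ or $\gamma=1$, the target is known and the minimax regret is zero.} Let $\mathcal I_\gamma$ be the resulting set of targets in the probability simplex $\mathcal S^K$, and let $\bp^0=(1/K,\dots,1/K)$.

A proposal $\bq\in\mathcal S^K$ is scored by a utility $\omega_{\bp}(\bq)$ with maximizer $\bq^*(\bp)$. The theorem of \citep{ohagan} is applied there to the quadratic utility and to the sampling efficiency of \citet{alsing}, which under the uniform prior are
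\[
\omega^1_{\bp}(\bq)=-\|\bq-\bp\|_2^2,\qquad
\omega^2_{\bp}(\bq)=K^2\,\frac{\sum_kp_kq_k}{\sum_kp_k/q_k}.
\]
We write $\ell_{\bp}(\bq)=\omega_{\bp}(\bq^*(\bp))-\omega_{\bp}(\bq)\ge0$ for the loss.

In round $t$, a strategy $\A$ chooses a proposal $\bq^{(t)}$ from the past, pulls an arm $I^{(t)}\sim\bq^{(t)}$, and observes $Y^{(t)}\sim\mathrm{Bernoulli}(\mu_{I^{(t)}})$. It may be randomized and may know $T$ and $\gamma$. Its regret is
\[
R_T(\A,\bmu)=\frac1T\sum_{t=1}^T\E\,\ell_{\bp}(\bq^{(t)}).
\]
We index instances by $\bmu$, since $\bp$ alone does not determine the law of the rewards.

\subsection{The Inner Loop Revisited}

The inner loop of ABC-Tree gives each $\mu_k$ a $\mathrm{Beta}(1,1)$ prior. If arm $k$ has produced $S_k(t)$ acceptances in $N_k(t)$ pulls before round $t$, the loop computes
\begin{equation}\label{eq:alg}
\eta_k^{(t)}=\frac{S_k(t)+1}{N_k(t)+2},\qquad
\hat{\bp}^{(t)}=\frac{\bet^{(t)}}{\|\bet^{(t)}\|_1},\qquad
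\bq^{(t)}=\bq^*(\hat{\bp}^{(t)}).
\end{equation}
Let $\A_m$ be the strategy that first pulls each arm $m$ times and then follows \eqref{eq:alg}. Thus $\A_0$ is the inner loop itself. The version analyzed in \citep{ohagan}, denoted by $\A'$, has $m=\lceil K\gamma^{-1}\log^2T\rceil$.

\subsection{Our Approach: Charging the Pulled Arm}

The following lemma bounds the error of $\hat{\bp}$ by an average of one-arm errors, with weights given by $\hat{\bp}$ itself.

\begin{lemma}\label{lem:key}
Let $\bmu,\bet\in(0,\infty)^K$, $\bp=\bmu/\|\bmu\|_1$ and $\hat{\bp}=\bet/\|\bet\|_1$. Then
\[
\|\bp-\hat{\bp}\|_1^2\le\frac{4K}{\|\bmu\|_1}\sum_{k=1}^K\hat p_k\,\frac{(\mu_k-\eta_k)^2}{\eta_k}.
\]
\end{lemma}

\begin{proof}
The identity $\|\bmu\|_1(\bp-\hat{\bp})=(\bmu-\bet)+(\|\bet\|_1-\|\bmu\|_1)\hat{\bp}$ gives
$\|\bp-\hat{\bp}\|_1\le2\|\bmu-\bet\|_1/\|\bmu\|_1$. By symmetry, the same holds with $\|\bet\|_1$ in the denominator. Multiply the two bounds, and use $\|\bmu-\bet\|_1^2\le K\|\bmu-\bet\|_2^2$ and $1/\|\bet\|_1=\hat p_k/\eta_k$.
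\end{proof}

When the arm is drawn from $\hat{\bp}$, the sum in Lemma \ref{lem:key} is the expected error of the arm about to be pulled. Pulling that arm replaces its estimate, so each estimate is charged at most once. The estimate based on $n$ pulls has expected error at most $1/(n+1)$, and the total is therefore at most one harmonic sum per arm.

\section{Regret of Regularized Exploitation}\label{sec:regret}

We first state the conditions on the utility.

\begin{assumption}\label{ass}
There are constants $C\ge1$ and $D,\delta,\kappa,c>0$ such that the following hold for all $\bp\in\mathcal I_\gamma$ and $\bp',\bq\in\mathcal S^K$.
\begin{enumerate}
\item[(i)] (Smoothness) We have $\ell_{\bp}(\bq)\le D$, and
\begin{align*}
\ell_{\bp}(\bq)&\le C\|\bq-\bq^*(\bp)\|_2^2&&\text{if }\|\bq-\bq^*(\bp)\|_2\le\delta,\\
\|\bq^*(\bp')-\bq^*(\bp)\|_2&\le C\|\bp'-\bp\|_2&&\text{if }\|\bp'-\bp\|_2\le\delta.
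\end{align*}
\item[(ii)] (Coverage) If $\bp'$ has positive entries, then $q_k^*(\bp')\ge\kappa p'_k$ for all $k$.
\item[(iii)] (Separation) If $\|\bp-\bp^0\|_2\le\delta$, then $\ell_{\bp^0}(\bq)+\ell_{\bp}(\bq)\ge c\|\bp-\bp^0\|_2^2$.
\end{enumerate}
\end{assumption}

Put $L=\max\{C^3,DC^2/\delta^2\}$. The utility $\omega^1$ satisfies Assumption \ref{ass} with $C=L=\kappa=1$, $D=\delta^2=2$ and $c=1/2$. Section \ref{sec:special} verifies the assumption for $\omega^2$.

The assumption printed in \citep{ohagan} consists of the two local inequalities in (i)\footnote{The first is printed for arbitrary pairs of nearby proposals, which would force $\omega_{\bp}$ to be constant. We center it at $\bq^*(\bp)$, where \citep{ohagan} applies and verifies it. Constants are uniform over $\mathcal I_\gamma$, as a bound on the supremum requires.} and of (iii) at the single proposal $\bq=\bq^*(\bp)$. The proof there uses the rest without listing it. It charges a bounded loss to each initialization round. Its Lemma 3 takes arm $k$ to be pulled with probability at least $\hat p_k$, which is (ii) with $\kappa=1$. The first chain of regret inequalities in its lower bound uses (iii) for an arbitrary proposal. Some such conditions are unavoidable: Examples \ref{ex:cover} and \ref{ex:sep} satisfy the printed assumption and violate the upper and the lower bound, respectively.

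\begin{thm}\label{thm:main}
Under Assumption \ref{ass}, for all sufficiently large $T$,
\begin{equation}\label{eq:main}
\sup_{\bmu\in[\gamma,1]^K}R_T(\A',\bmu)\le2D\,\frac{K^2\log^2T}{\gamma T}
\quad\text{and}\quad
\inf_{\A}\sup_{\bmu\in[\gamma,1]^K}R_T(\A,\bmu)\ge\frac{K^2}{\gamma T}.
\end{equation}
Moreover, for every $T\ge1$ and $m\ge0$,
\begin{equation}\label{eq:finite}
\sup_{\bmu\in[\gamma,1]^K}R_T(\A_m,\bmu)\le\frac{DKm}{T}+\frac{4L}{\kappa}\,\frac{K(1+\log T)}{\gamma T}.
\end{equation}
The upper bounds use only (i) and (ii), and the lower bound uses only (iii).
\end{thm}

\noindent\emph{Proof.} The argument is given in Section \ref{sec:proof}.

\medskip

Display \eqref{eq:main} is Theorem 3.1 of \citep{ohagan}, with explicit constants. Display \eqref{eq:finite} shows that the $\log^2T$ term comes entirely from the initialization, and with $m=0$ it covers the algorithm as it is run in practice. For the initialized algorithm $\A'$, condition (ii) can be weakened to the requirement that optimal proposals have no zero entry (Section \ref{sec:cover}).

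\begin{remark}[The size of $T$]\label{rmk:large}
For $\omega^1$, taking $m=0$ in \eqref{eq:finite} bounds the minimax regret by $4K(1+\log T)/(\gamma T)$. A lower bound $c_0K^2/(\gamma T)$ can therefore hold only when $\log T\ge c_0K/4-1$, so every proof of it needs a horizon at least exponential in $K$. The argument in \citep{ohagan} does not encounter this because of a miscalculation. In the notation used there, its two targets are at squared distance $\Delta^2/(\gamma^2K(K-1))$, which is $K^2$ times smaller than the value used. We prove instead that $T$ times the minimax regret tends to infinity. The resulting threshold on $T$ is doubly exponential. Section \ref{sec:sharp} gives a singly exponential threshold for $\omega^1$ and $\gamma\le1/4$.
\end{remark}

\section{Concluding Remarks}\label{sec:concluding}

The regret of ABC-Tree can be bounded without knowing how often any box is visited. Its squared error is controlled by the error of the box it samples, and each estimate is charged only once. This also shows that the initialization phase is unnecessary for both standard utilities. Like the original theorem, our result concerns a fixed partition and tolerance. It would be interesting to extend the argument to the outer loop, where the boxes change over time.

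\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\paragraph{Setting and notation.}
Draw independent variables $Y_{k,n}\sim\mathrm{Bernoulli}(\mu_k)$ in advance, independently of the strategy's randomization, and let the $n$th pull of arm $k$ reveal $Y_{k,n}$. For $n\ge0$, put
\[
\eta_{k,n}=\frac{1+Y_{k,1}+\dots+Y_{k,n}}{n+2},\qquad
Z_{k,n}=\frac{(\mu_k-\eta_{k,n})^2}{\eta_{k,n}}.
\]
Then $\eta_k^{(t)}=\eta_{k,N_k(t)}$. The variables $Z_{k,n}$ do not depend on the strategy, and $\E Z_{k,n}\le1/(n+1)$ by Lemma \ref{lem:binom} below.

\paragraph{Upper bound.}
For every $\bp'\in\mathcal S^K$, we have $\ell_{\bp}(\bq^*(\bp'))\le L\|\bp-\bp'\|_2^2$. This follows from the two local inequalities in (i) if $\|\bp-\bp'\|_2\le\delta/C$, and from $\ell_{\bp}\le D$ otherwise. For $t>Km$, Lemma \ref{lem:key}, the bound $\|\bmu\|_1\ge K\gamma$ and (ii) therefore give
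\begin{equation}\label{eq:charge}
\ell_{\bp}(\bq^{(t)})\le L\|\bp-\hat{\bp}^{(t)}\|_1^2\le\frac{4L}{\kappa\gamma}\sum_{k=1}^Kq_k^{(t)}Z_{k,N_k(t)}.
\end{equation}
Given the past, $Z_{k,N_k(t)}$ is fixed and arm $k$ is pulled with probability $q_k^{(t)}$. Different pulls of arm $k$ have different values of $N_k(t)$. Hence
\begin{equation}\label{eq:sum}
\E\sum_{t=1}^Tq_k^{(t)}Z_{k,N_k(t)}
=\E\sum_{t=1}^T\I\{I^{(t)}=k\}Z_{k,N_k(t)}
\le\sum_{n=0}^{T-1}\E Z_{k,n}\le1+\log T.
\end{equation}
Summing over $k$ and adding at most $DKm$ for the initialization proves \eqref{eq:finite}. Taking $m=\lceil K\gamma^{-1}\log^2T\rceil$ and $T$ large gives the upper bound in \eqref{eq:main}.

\paragraph{Lower bound.}
Let $M=K^2/\gamma$; the argument works for any fixed $M>0$. Let $\bmu^h=(\gamma+h,\gamma,\dots,\gamma)$, with target $\bp^h$, law $P_h$ and expectation $\E_h$. With $\bm e_1=(1,0,\dots,0)$,
\begin{equation}\label{eq:line}
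\bp^h-\bp^0=\frac{h}{K\gamma+h}(\bm e_1-\bp^0),\qquad \tfrac12\le\|\bm e_1-\bp^0\|_2^2\le1.
\end{equation}
Put $h_0=\min\{1-\gamma,\delta\gamma\}$ and $a=c/(2K^2)$. By (iii),
\begin{equation}\label{eq:sep}
\ell_{\bp^0}(\bq)+\ell_{\bp^h}(\bq)\ge ah^2\qquad\text{for all }\bq\in\mathcal S^K,\ 0\le h\le h_0.
\end{equation}

Fix a strategy $\A$ with $TR_T(\A,\bmu^0)<M$, since otherwise there is nothing to prove. Consider the disjoint windows $(n,2n]$, where $n$ is a power of two in $[\sqrt T,T/2]$. Their number $J$ tends to infinity with $T$. For at least one of them,
\[
U=\sum_{n<t\le2n}\ell_{\bp^0}(\bq^{(t)})
\]
satisfies $\E_0U\le M/J$, and so $P_0(U\ge M)\le1/J$. For this $n$, set $h=\sqrt{3M/(an)}$, which is at most $h_0$ for large $T$. By \eqref{eq:sep}, the loss $V=\sum_{n<t\le2n}\ell_{\bp^h}(\bq^{(t)})$ satisfies $U+V\ge3M$.

The laws $P_0$ and $P_h$ differ only in the rewards of arm 1, and $U$ involves at most the first $2n$ of these. The likelihood ratio $\Lambda$ of these $2n$ rewards satisfies
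\[
\E_0\Lambda^2=\Big(1+\frac{h^2}{\gamma(1-\gamma)}\Big)^{2n}\le G:=\exp\Big(\frac{6M}{a\gamma(1-\gamma)}\Big).
\]
By the Cauchy--Schwarz inequality,
\[
P_h(U\ge M)=\E_0[\Lambda\,\I\{U\ge M\}]\le\sqrt{G/J}\le\tfrac12
\]
for large $T$. Thus $P_h(V\ge2M)\ge1/2$, and $TR_T(\A,\bmu^h)\ge\E_hV\ge M$. The two requirements on $T$, namely $\sqrt T\ge3M/(ah_0^2)$ and $J\ge4G$, do not depend on $\A$. \qed

\begin{lemma}\label{lem:binom}
If $S\sim\mathrm{Binomial}(n,\mu)$ and $\eta=(S+1)/(n+2)$, then $\E[(\mu-\eta)^2/\eta]\le1/(n+1)$.
\end{lemma}

\begin{proof}
The identity $\binom ns/(s+1)=\binom{n+1}{s+1}/(n+1)$ gives $\E[\mu/(S+1)]\le1/(n+1)$. Therefore
\[
\E\Big[\frac{\mu^2}{\eta}-2\mu+\eta\Big]\le\frac{(n+2)\mu}{n+1}-2\mu+\frac{n\mu+1}{n+2}
=\frac{\mu}{n+1}+\frac{1-2\mu}{n+2}\le\frac1{n+1}.\qedhere
\]
\end{proof}

\begin{remark}[Other Beta priors]
Any other fixed Beta priors change only the constant $4$ in \eqref{eq:finite}. Their posterior means $\eta'$ satisfy $\eta'\gtrsim\eta\ge1/(n+2)$ and $|\eta'-\eta|\lesssim1/(n+2)$, so that $(\mu-\eta')^2/\eta'\lesssim(\mu-\eta)^2/\eta+1/(n+2)$.
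\end{remark}

\subsection{Special Case: Sampling Efficiency}\label{sec:special}

We verify Assumption \ref{ass} for $\omega=\omega^2$. Fix $\bp\in\mathcal S^K$ with positive entries. Write $\omega_{\bp}=K^2A/B$, where $A(\bq)=\sum_kp_kq_k$ and $B(\bq)=\sum_kp_k/q_k$. This function is continuous on $\mathcal S^K$, with value zero on the boundary. Since $A\le1\le B$, we may take $D=K^2$.

Since $\omega_{\bp}(\bp^0)=1$, any maximizer $\br$ has positive entries, and $\lambda=A(\br)/B(\br)$ lies in $[K^{-2},1]$. The function $F=\lambda B-A$ attains its minimum, zero, at $\br$. The Lagrange condition is
\begin{equation}\label{eq:lagrange}
p_k(1+\lambda/r_k^2)=\nu\qquad\text{for all }k.
\end{equation}
Multiplying by $r_k$ and summing shows that $\nu=2A(\br)\le2$.

\paragraph{Coverage.}
The left side of \eqref{eq:lagrange} is at least $2p_k\sqrt\lambda/r_k$. Hence $r_k\ge p_k/K$, which is (ii).

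\paragraph{Smoothness.}
Subtracting from $F$ its linearization at $\br$, which vanishes on $\mathcal S^K$, gives
\[
\ell_{\bp}(\bq)=\frac{K^2F(\bq)}{B(\bq)}=K^2\lambda\sum_kw_k\,\frac{(q_k-r_k)^2}{r_k^2},\qquad w_k=\frac{p_k/q_k}{B(\bq)},
\]
for $\bq$ with positive entries. In particular, the maximizer is unique. Let $b=\gamma/(2K)$. If $\min_kp_k\ge b$, then
\begin{equation}\label{eq:growth}
\frac{b}{2K^2}\|\bq-\br\|_2^2\le\ell_{\bp}(\bq)\le\frac{K^4}{b^2}\|\bq-\br\|_2^2.
\end{equation}
The upper bound uses $w_k\le1$ and $r_k\ge b/K$. For the lower bound, if $B(\bq)\le2K^2$, then $w_k\ge b/(2K^2)$. Otherwise $\omega_{\bp}(\bq)\le1/2$, and $\ell_{\bp}(\bq)\ge1/2\ge\|\bq-\br\|_2^2/4$. By continuity, \eqref{eq:growth} holds on all of $\mathcal S^K$.

Take $\delta=b$. If $\bp\in\mathcal I_\gamma$ and $\|\bp'-\bp\|_2\le\delta$, then both vectors have entries at least $b$. With $\br'=\bq^*(\bp')$, \eqref{eq:growth} gives
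\[
\frac{b}{K^2}\|\br-\br'\|_2^2\le\omega_{\bp}(\br)-\omega_{\bp}(\br')-\omega_{\bp'}(\br)+\omega_{\bp'}(\br')
\le H\|\bp-\bp'\|_2\|\br-\br'\|_2.
\]
Here $H$ bounds the operator norm of $\nabla_{\bp}\nabla_{\bq}\,\omega$ on the compact convex set where all $p_k\ge b$ and all $q_k\ge b/K$. This completes (i).

\paragraph{Separation.}
By uniqueness and symmetry, $\bq^*(\bp^0)=\bp^0$. Equation \eqref{eq:lagrange} says that $p_k=\nu g(r_k)$, where $g(x)=x^2/(x^2+\lambda)$ has $|g'|\le\lambda^{-1/2}\le K$. Thus $|p_j-p_k|\le2K|r_j-r_k|$. Squaring and summing over $j$ and $k$ gives $\|\bp-\bp^0\|_2\le2K\|\br-\bp^0\|_2$. For $\bp\in\mathcal I_\gamma$, \eqref{eq:growth} now yields
\[
\ell_{\bp^0}(\bq)+\ell_{\bp}(\bq)\ge\frac{b}{4K^2}\|\br-\bp^0\|_2^2\ge\frac{b}{16K^4}\|\bp-\bp^0\|_2^2,
\]
which is (iii).

\section{Additional Results and Examples}

\subsection{The Coverage Condition}\label{sec:cover}

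The upper bound in \eqref{eq:main} still holds if (ii) is replaced by the condition that $\bq^*(\bp)$ has no zero entry for $\bp\in\mathcal I_\gamma$. Indeed, by (i) and the compactness of $\mathcal I_\gamma$, there are then $\kappa,\epsilon>0$, independent of $\bmu$, such that $\|\bet^{(t)}-\bmu\|_\infty\le\epsilon$ implies $q_k^{(t)}\ge\kappa\ge\kappa\hat p_k^{(t)}$ for $t>Km$. Such rounds satisfy \eqref{eq:charge}, and \eqref{eq:sum} is unchanged. The estimate $\eta_{k,n}$ is within $1/n$ of the sample mean. For $m\ge2/\epsilon$, Hoeffding's inequality and a union bound over $k$ and $m\le n\le T$ show that the other rounds after initialization have total expected loss at most $2DKT^2e^{-m\epsilon^2/2}$. This tends to zero.

If zero entries are allowed, the bound can fail.

\begin{exa}\label{ex:cover}
Let $K=3$, and let $\bar{\bp}\ne\bp^0$ be the target of $\bar{\bmu}=(\gamma,1,1)$. Choose a Lipschitz map $f:\mathcal S^3\to\mathcal S^3$ with $f(\bp)=\bp$ near $\bp^0$ and $f(\bp)=(0,p_1,1-p_1)$ near $\bar{\bp}$. The utility $\omega_{\bp}(\bq)=-\|\bq-f(\bp)\|_2^2$ satisfies (i), (iii) and the printed assumption of \citep{ohagan}.

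Run $\A'$ on $\bar{\bmu}$. After initialization, the estimates of arms 2 and 3 stay in $[1-1/m,1]$. By the central limit theorem, the event $\sqrt m(\eta_{1,m}-\gamma)\in[1,2]$ has probability bounded away from zero for large $T$. On this event, $\hat{\bp}^{(t)}$ stays near $\bar{\bp}$, arm 1 is never pulled again, and $\hat p_1^{(t)}-\bar p_1\ge2/(9\sqrt m)$ in every later round. The regret is thus at least of order $1/m\asymp1/\log^2T$.
\end{exa}

\subsection{The Separation Condition}

At $\bq=\bq^*(\bp)$, condition (iii) says nothing about the loss for targets other than $\bp^0$. This is too little for a lower bound.

\begin{exa}\label{ex:sep}
Let $\omega_{\bp^0}(\bq)=-\|\bq-\bp^0\|_2^2$, let $\omega_{\bp}\equiv0$ for $\bp\ne\bp^0$, and take $\bq^*(\bp)=\bp$. Conditions (i), (ii) and the printed assumption of \citep{ohagan} hold, yet always proposing $\bp^0$ has zero regret.

Requiring unique maximizers does not help. For $\bp\ne\bp^0$, take instead $\omega_{\bp}(\bq)=-s^{-6}\|\bq-\bp\|_2^4$ with $s\ge2$. The same conditions hold with constants independent of $s$. Estimate $\mu_k$ by the average of $\I\{I^{(u)}=k\}Y^{(u)}/q_k^{(u)}$ over $u<t$, clipped to $[\gamma,1]$, and normalize to obtain $\tilde{\bp}^{(t)}$, with $\tilde{\bp}^{(1)}=\bp^0$. As in Hodges' superefficient estimator, propose $\bp^0$ if $\|\tilde{\bp}^{(t)}-\bp^0\|_2\le st^{-1/3}$, and propose $\tilde{\bp}^{(t)}$ otherwise.

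All proposals have entries at least $\gamma/K$, so Azuma's inequality gives $\E\|\tilde{\bp}^{(t)}-\bp\|_2^4=O(t^{-2})$, with a constant depending only on $K$ and $\gamma$. The loss in round $t$ is at most $s^{-2}t^{2/3}\|\tilde{\bp}^{(t)}-\bp\|_2^4$ if $\bp=\bp^0$, and at most $s^{-6}(\|\tilde{\bp}^{(t)}-\bp\|_2+st^{-1/3})^4$ otherwise. Both have expectation $O(s^{-2}t^{-4/3})$. Hence $\sup_{T,\bmu}TR_T=O(s^{-2})$, which can be made an arbitrarily small multiple of $K^2/\gamma$.
\end{exa}

\subsection{The Exact Rate in $T$ for the Quadratic Utility}\label{sec:sharp}

Let $\omega=\omega^1$ and $\gamma\le1/4$. We use the standard device of averaging Le Cam's two-point bound over the location of the pair. Fix a strategy and put $\rho_t(h)=\E_h\|\bq^{(t)}-\bp^h\|_2^2$. For $t\ge1/\gamma$ and $h\in[0,\gamma]$, let $s=\sqrt{\gamma/(4t)}\le\gamma$. By \eqref{eq:line}, the losses of any proposal at $\bp^h$ and $\bp^{h+s}$ sum to at least
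\[
\tfrac12\|\bp^{h+s}-\bp^h\|_2^2\ge\frac{s^2}{64K^2\gamma^2}=\frac1{256K^2\gamma t}.
\]
The likelihood ratio $\Lambda$ of the first $t$ rewards of arm 1 has $\E_h\Lambda^2\le e^{2ts^2/\gamma}<2$. Thus $\E_h\min\{1,\Lambda\}=1-\frac12\E_h|\Lambda-1|\ge\frac12$, and $\rho_t(h)+\rho_t(h+s)\ge1/(512K^2\gamma t)$. Integrating over $h\in[0,\gamma]$ shows that the average of $\rho_t$ over $[0,2\gamma]$ is at least $1/(2048K^2\gamma t)$. Summing over $t$, we obtain
\[
\inf_{\A}\sup_{\bmu\in[\gamma,1]^K}R_T(\A,\bmu)\ge\frac{\log(\gamma T/2)}{2048K^2\gamma T}.
\]
The lower bound in \eqref{eq:main} therefore holds once $T\ge2\gamma^{-1}e^{2048K^4}$. Together with \eqref{eq:finite}, this shows that for fixed $K$ and $\gamma$ the minimax regret has order $\log T/T$, and that the unmodified inner loop attains it.

\end{document}
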